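\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Normal}{\mathrm{Normal}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{PAC-Bayesian Posteriors Can Be Pruned to Their KL Divergence:\\
a Converse to the Compression Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that has been pruned to few weights satisfies a strong PAC-Bayesian generalization bound. This paper proves a converse. Consider a network of any depth, with $N$ neurons, bounded activations and no shared weights, in which each neuron carries Gaussian noise of a fixed relative level. Let the prior be any distribution invariant under sign changes of the weights, and let the posterior be any distribution at KL divergence $K$ from it. We show that a random pruned network with $O(K+N\log^3(K+N))$ edges reproduces the joint law of all the neurons on every input, up to a small error in total variation. The posterior may be dense and arbitrarily correlated, and no margin, norm or Lipschitz condition is used. For threshold networks, at the cost of more logarithms, the pruned network is an ordinary deterministic subnetwork with integer weights. The dependence on $K$ is optimal up to a logarithm, and a term linear in $N$ is necessary. In particular, a Bayesian network that has seen $n$ examples can be replaced by one with $O(n)+\tilde O(N)$ edges.
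\end{abstract}

\section{Introduction}

\citet{zhou} obtained the first non-vacuous generalization bounds for ImageNet. They prune and quantize a trained network, and then charge it, in a PAC-Bayes bound, for the length of the resulting code. Their argument takes the success of pruning as an observed fact, and they leave two questions open. What property of a deep network allows it to be compressed to a sparse one? And how much of generalization can compression account for?

The two questions are linked. A sparse network has small KL divergence from a suitable prior. But small divergence also arises in ways that seem unrelated to sparsity. A Bayesian posterior that has seen few examples is close to its prior. So is the law of a noisy network that has stayed near its random initialization. A draw from such a posterior can be as hard to compress as a dense random network, and the posterior mean can be zero, with everything that was learned stored in correlations among the weights. One might expect the PAC-Bayes bounds of these posteriors to be out of reach of pruning.

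We show that they are within its reach. Conceptually, for networks whose neurons tolerate noise,
\begin{equation}\label{eq:slogan}
\text{edges needed}\ \lesssim\ \KL(\text{posterior},\text{prior})+\text{number of neurons}.
\end{equation}
This holds for every posterior and every prior that treats the two signs of each weight alike. At a fixed noise level the first term carries only a constant factor, and the second a polylogarithmic one. In a fully connected network of width $m$, the number of neurons is about a $1/m$ fraction of the number of weights. The result has several consequences:
\begin{itemize}
\item It identifies a property that makes a stochastic network prunable: the signs of its weights carry little information. Every sparse network has this property.
\item For threshold networks, the simple Occam bound for sparse networks matches every PAC-Bayes bound of this kind, up to logarithmic factors and the additive term in \eqref{eq:slogan}.
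\item A task that a random dense network solves with probability $e^{-K}$ is solved with about $K+N$ edges. Similarly, a dense random initialization can be discarded after training, at a cost given by the squared distance travelled.
\end{itemize}

The proof does not subsample the weights of a given network. It takes the square root of the posterior density of the signs, views it as a multilinear polynomial, and evaluates that polynomial at sparse vectors. The square of the result is a probability density on sparse networks. A three-moment identity shows that this density retains what a forward pass needs, and the noise in the neurons pays for the remaining discrepancy. We complement the theorem with lower bounds showing that both terms in \eqref{eq:slogan}, and the noise, are needed.

These are existence results with large constants. They give no new numerical bounds, and they do not cover weight sharing.

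\section{Stochastic Networks and PAC-Bayesian Bounds}
\label{sec:background}

A network has $N$ neurons, evaluated in order. Neuron $j$ has a weight vector $w_j\in\R^{d_j}$ with $d_j\ge1$. We call its coordinates \emph{edges} and write $p=\sum_jd_j$. On input $x$, the neuron receives a vector $h_j=h_j(x,z_1,\dots,z_{j-1})\in[-1,1]^{d_j}$ and computes
\begin{equation}\label{eq:model}
z_j=\langle w_j,h_j\rangle+\lambda\|w_j\|\,\xi_j .
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, the $\xi_j$ are independent standard normal variables, and $\lambda\in(0,1]$ is the noise level. When $h_j\in\{\pm1\}^{d_j}$, this noise amounts to multiplying each weight by an independent $\Normal(1,\lambda^2)$ variable.

The maps $h_j$ are fixed and measurable, and are otherwise arbitrary. They describe the activation functions, the wiring, and any frozen part of the model. A bias is a weight on a constant coordinate. Note that each weight is used once per input. In a \emph{threshold network}, every coordinate of $h_j$ is the constant $1$, an input bit in $\{\pm1\}$, or the sign of an earlier neuron, with $\sign(0)=1$.

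The prediction is a function of $z=(z_1,\dots,z_N)$, or of its signs in a threshold network. For a distribution $\rho$ on the weights, $L(\rho)$ denotes the error rate, averaged over weights and noise, and $\hat L(\rho)$ the same quantity on an i.i.d.\ sample of size $n$. We recall the following bound \citep[Theorem 1.2.6]{catoni}.

\begin{theorem}[PAC-Bayes]\label{thm:catoni}
Fix a prior $\pi$ and numbers $\gamma,\delta>0$. With probability at least $1-\delta$ over the sample, every posterior $\rho$ satisfies
\[
L(\rho)\le\Psi_\gamma\Bigl(\hat L(\rho)+\frac{\KL(\rho,\pi)+\log(1/\delta)}{\gamma n}\Bigr),
\qquad \Psi_\gamma(t)=\frac{1-e^{-\gamma t}}{1-e^{-\gamma}} .
\]
\end{theorem}

If a classifier $f$ has length $|f|$ in a fixed prefix code, the same bound holds for $f$ with $|f|\log2$ in place of the divergence. This is the Occam bound from which \citet{zhou} start.

A prior is \emph{sign-symmetric} if it is unchanged when the sign of any one weight is flipped. This includes centered factorized Gaussian, uniform, Laplace and spike-and-slab priors, uniform priors on symmetric quantization grids, and all mixtures of these.

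One stochastic network \emph{$\epsilon$-simulates} another if, for every input $x$, the two laws of $z$ are within $\epsilon$ in total variation ($\TV$). Their error rates then differ by at most $\epsilon$ on every sample and under every data distribution.

\section{Relationship to Previous Work}

\paragraph{Generalization.}
The use of weight noise to shorten the description of a network goes back to \citet{hinton}. \citet{langford} and \citet{dziugaite} turned it into numerical PAC-Bayes bounds. \citet{zhou} treat sparsity and noise tolerance as two structures whose savings can be combined. Later work obtains shorter codes from random subspaces \citep{lotfi} and from coding the training process \citep{qiu}. It is known that a draw from any posterior can be transmitted in about $\KL(\rho,\pi)$ nats using shared randomness \citep{harsha,havasi}. The network decoded from such a message is still dense.

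A related line of work explains generalization by the prior volume of good solutions. \citet{valle} argue, from experiments and by analogy with the coding theorem, that functions of large volume are simple. \citet{buzaglo} prove that narrow teachers have large volume. The closest result we know in our direction is that of \citet{vaintrob}. For mean-field Bayesian networks of fixed depth $D$ on $d$ inputs, they pass from a bound $s$ on the infinite-width prior cost of a target to a network of width $\mathrm{poly}(s,d)^{O(D)}$.

\paragraph{Compression.}
Most guarantees for compression approximate one given network and follow the error through its layers. They use layerwise noise stability or sensitivities \citep{arora,baykal}, heavy-tailed weights \citep{barsbey}, norm bounds and large width \citep{cheairi}, or analytic activations and low input dimension \citep{wang}. We approximate the law of a stochastic network. Errors in total variation only add from one neuron to the next, so later layers cannot amplify them. The nearest results compare as follows.

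\begin{center}\small
\begin{tabular}{llll}
Reference & Hypothesis & Output & Size\\
\midrule
\citet{havasi} & $\KL\le K$ & code for a dense network & about $K$ nats\\
\citet{arora} & layerwise stability & projected layers & grows with depth\\
\citet{vaintrob} & mean-field prior cost $s$ & narrow network & $\mathrm{poly}(s,d)^{O(D)}$\\
This paper & $\KL\le K$, noisy neurons & sparse subnetwork & $O(K)+\tilde O(N)$
\end{tabular}
\end{center}

\paragraph{Techniques.}
We borrow several tools. Sampling entries in proportion to their squares is from matrix sparsification \citep{achlioptas}. Replacing the variables of a multilinear polynomial by others with matching moments underlies the invariance principle \citep{moo}. Carrying the square root of a density between product measures is a discrete analogue of the Wiener--Poisson correspondence in quantum probability \citep{meyer}. The entropy dissipation inequality is standard \citep{diaconis}. Turning a nearly positive signed kernel into a rejection sampler follows \citet{lou}, and the random rotation in Theorem~\ref{thm:relu} is that of \citet{ailon}.

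\section{Main Result}

We begin with the identity on which the construction rests. Let $\phi(r)=\sum_S\hat\phi(S)\prod_{b\in S}r_b$ be a real multilinear polynomial, and write $\|\phi\|^2=\sum_S\hat\phi(S)^2$. Given rates $q_b\in(0,1]$, let $\nu_q$ be the product measure under which $r_b$ equals each of $\pm q_b^{-1/2}$ with probability $q_b/2$, and is zero otherwise. Thus $\nu_1$ is uniform on signs. Every distribution on signs can be written as $\phi^2\nu_1$ with $\|\phi\|=1$.

\begin{lemma}\label{lem:moments}
If $\|\phi\|=1$, then $\phi^2\nu_q$ is a probability measure for every $q$. Under this measure:
\begin{enumerate}
\item[(i)] The expectation of any multilinear polynomial does not depend on $q$.
\item[(ii)] The support of $r$ has the law of $\mathcal S\cup B$. Here $\P(\mathcal S=S)=\hat\phi(S)^2$, and $B$ is an independent set that contains each $b$ independently with probability $q_b$.
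\end{enumerate}
\end{lemma}

\begin{proof}
Under $\nu_q$, the first three moments of $r_b$ are $0,1,0$. If $\chi$ is multilinear, then $\phi^2\chi$ has degree at most three in each variable, so its $\nu_q$-expectation does not depend on $q$. This proves (i), and $\chi=1$ gives the total mass. Given that the support is $U$, averaging $\phi^2$ over the signs gives $\sum_{S\subseteq U}\hat\phi(S)^2\prod_{b\in S}q_b^{-1}$. The support $U$ therefore has probability
\[
\sum_{S\subseteq U}\hat\phi(S)^2\prod_{b\in U\setminus S}q_b\prod_{b\notin U}(1-q_b)=\P(\mathcal S\cup B=U).\qedhere
\]
\end{proof}

So if $\phi$ has low degree, dense signs can be exchanged for a sparse vector without changing any multilinear statistic. The characteristic function of a neuron is such a statistic. Two things remain to be shown. Small KL divergence must be converted into low degree, and the identity between characteristic functions must be realized by an actual neuron.

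\subsection{Pruning an Arbitrary Posterior}

A \emph{pruned neuron} retains a subset of its edges. It outputs a weighted sum of its retained inputs plus noise, and the law of that noise may depend on the retained inputs only. A \emph{pruned network} consists of pruned neurons with the original maps $h_j$. Its \emph{size} is the number of neurons plus the number of retained edges. Throughout, $C$ and $c$ are positive absolute constants, $\epsilon\in(0,1]$, and
\[
K=\KL(\rho,\pi)<\infty,\qquad \Lambda=\log\frac{2(K+N)}{\lambda\epsilon}.
\]

\begin{theorem}\label{thm:main}
Let $\pi$ be any sign-symmetric prior and $\rho$ any posterior. The network \eqref{eq:model} with weights drawn from $\rho$ is $\epsilon$-simulated by a random pruned network of expected size at most
\[
C\Bigl(\frac{K}{\lambda^4}+\frac{N\Lambda^3}{\lambda^6}\Bigr).
\]
All the pruned neurons draw their noise by one explicit rule. A neuron with $m$ retained edges has $O(m+1)$ parameters, and is evaluated with an expected $O(m+1)$ arithmetic operations, elementary functions and random draws.
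\end{theorem}

The distribution of the pruned network depends on $\rho$, $\lambda$ and $\epsilon$. It does not depend on the input or on the maps $h_j$. The rule and the proof are given in Appendix~\ref{app:main}.

\begin{remark}\label{rem:sign}
Theorem~\ref{thm:main} is not a generalization bound, so we may choose the prior after seeing $\rho$. The best choice is $\rho$ with its signs randomized, for which
\[
K=\E[\text{number of nonzero weights}]\log2-H(\text{signs}\mid\text{magnitudes}).
\]
Only the information in the signs has to be paid for. In the other direction, this quantity is at most $m\log2$ for any distribution on networks with $m$ nonzero weights. Low sign information is thus a consequence of sparsity and, for noisy networks, also a sufficient condition for it.
\end{remark}

\subsection{Threshold Networks, Wide Networks and Unbounded Activations}

For threshold networks the special noise rule can be removed, leaving only pruning and quantization. A \emph{threshold subnetwork} is a deterministic network on a subgraph of the original one, in which neuron $j$ outputs $\sign(\langle\hat w_j,h_j\rangle+\beta_j)$ with integer weights $\hat w_j$ and an integer bias $\beta_j$.

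\begin{theorem}\label{thm:threshold}
In Theorem~\ref{thm:main}, suppose the network is a threshold network. There is a random threshold subnetwork whose neuron outputs, on every input, are jointly within $\epsilon$ in total variation of $(\sign z_j)_{j\le N}$. Its expected size is at most $C(K\lambda^{-4}+N\Lambda^9\lambda^{-6})$. In a prefix code that depends only on the architecture, its expected length is at most
\[
\mathcal B=C\Bigl(\frac{K}{\lambda^4}+\frac{N\Lambda^9}{\lambda^6}\Bigr)\log\frac{2p}{\lambda\epsilon}.
\]
\end{theorem}

At fixed depth, the number of neurons enters only through its logarithm.

\begin{corollary}\label{cor:depth}
Suppose that each coordinate of each $h_j$ is a function of $x$ alone or of one earlier neuron, and that no path contains more than $D$ neurons. If only $o\ge1$ output neurons are to be simulated, the expected size in Theorems~\ref{thm:main} and~\ref{thm:threshold} can be taken to be at most $(K+o)(C\Lambda^9/\lambda^6)^D$.
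\end{corollary}

Finally, let the inputs $v_j=v_j(x,z_1,\dots,z_{j-1})\in\R^{d_j}$ be unbounded, as in a ReLU network. Perturb each weight of neuron $j$ by independent normal noise whose standard deviation is $\lambda$ times the root mean square of $w_j$. Equivalently,
\begin{equation}\label{eq:relu}
z_j=\langle w_j,v_j\rangle+\lambda\,d_j^{-1/2}\|w_j\|\,\|v_j\|\,\xi_j .
\end{equation}

\begin{theorem}\label{thm:relu}
Let $\pi$ be invariant under orthogonal transformations of each $w_j$, for example a centered Gaussian with one variance per layer. Put $\mu=4\log(4p/\epsilon)$. Then Theorem~\ref{thm:main} holds for the network \eqref{eq:relu}, with $\lambda/\sqrt\mu$ in place of $\lambda$ in the size bound. The pruned neuron $j$ reads a rotated, normalized and clipped copy of $v_j$, and its output is rescaled by a multiple of $\|v_j\|$. In a fully connected layer with $d$ inputs, this copy is computed once, in $O(d\log d)$ operations.
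\end{theorem}

These three results are proved in Appendices~\ref{app:threshold} and~\ref{app:variants}.

\section{Consequences for Generalization}

\paragraph{The Occam bound matches the PAC-Bayes bound.}
Consider a threshold network, a sign-symmetric prior, a sample, and any posterior $\rho$. Averaging over the subnetworks of Theorem~\ref{thm:threshold} shows that, for each $\gamma>0$, one of them satisfies
\[
\hat L(f)+\frac{|f|\log2}{\gamma n}\ \le\ \hat L(\rho)+\epsilon+\frac{\mathcal B\log2}{\gamma n}.
\]
The Occam bound of this single deterministic network is therefore at most the bound of Theorem~\ref{thm:catoni} for $\rho$, with $\epsilon$ added to the training error and $K$ replaced by $\mathcal B\log 2$. At a fixed noise level and for $K\ge N$, no choice of correlated posterior or sign-symmetric prior improves the complexity term of sparse compression by more than logarithmic factors.

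\paragraph{Large volume implies a sparse solution.}
Suppose that the weights at which the noisy network has error at most $r$ have prior probability $e^{-K}$. The prior conditioned on this set has divergence $K$. Theorem~\ref{thm:main} gives a random pruned network with error at most $r+\epsilon$ and expected size $O(K\lambda^{-4}+N\Lambda^3\lambda^{-6})$. For noisy networks, this proves a form of the simplicity bias proposed by \citet{valle}, at every width and depth, with complexity measured by the number of edges.

\paragraph{Bayesian networks need about one edge per example.}
Let the label be $\sign z_N$, with fresh noise for each example, and let $\pi$ be sign-symmetric with $w_N\ne0$ almost surely. Take any $n$ labelled examples $(x_t,y_t)$, and let $\rho$ be the exact Bayesian posterior. The likelihood is at most one, so $K$ is at most the negative log marginal likelihood. Let $\Phi$ be the normal distribution function. Jensen's inequality and $-\log\Phi(u)\le C(1+u^2)$ give
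\[
K\le-\log\E\prod_{t\le n}\Phi\Bigl(\frac{y_t\langle w_N,h_N^{(t)}\rangle}{\lambda\|w_N\|}\Bigr)
\le C\sum_{t\le n}\Bigl(1+\E\frac{\langle w_N,h_N^{(t)}\rangle^2}{\lambda^2\|w_N\|^2}\Bigr)
\le\frac{2Cn}{\lambda^2}.
\]
The expectations are over the prior and the noise in earlier neurons. The last step uses that the signs of $w_N$ are uniform given its magnitudes and $h_N^{(t)}$. The posterior predictive distribution is thus reproduced, at every test input, by a random pruned network of expected size $O((n+N\Lambda^3)/\lambda^6)$.

\paragraph{The initialization can be discarded.}
Let an arbitrary training procedure start at $w^{\mathrm{init}}$, drawn from a sign-symmetric law, and end at $w^{\mathrm{final}}$. Let $g$ be an independent standard normal vector and $\beta>0$. Take $\rho$ to be the law of $w^{\mathrm{final}}+\beta g$ given the data, and $\pi$ the law of $w^{\mathrm{init}}+\beta g$. By joint convexity of the divergence,
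\[
K\le\frac{\E\|w^{\mathrm{final}}-w^{\mathrm{init}}\|^2}{2\beta^2}.
\]
Theorem~\ref{thm:main} reproduces the predictions of the perturbed network, averaged over training runs, with this value of $K$. The pruned network has no access to the initialization or to its random seed.

\section{Limits on Pruning}

We now show that neither term of \eqref{eq:slogan} can be removed. The first lower bound allows the compressed network any wiring and any depth. It applies across the range from $K\approx N\log N$ to $K\approx p$.

\begin{theorem}\label{thm:lower}
Let $\lambda\le1/5$ and $\epsilon\le1/25$.
\begin{enumerate}
\item[(i)] Let $m$ be a power of two, and let $n$ be an integer with $C\log m\le n\le m$. Consider one layer of $m\ge2$ threshold neurons on $m$ inputs, with the standard Gaussian prior. There is a posterior with $K=25nm/2$ such that any random threshold circuit that reproduces the output law within $\epsilon$ on every input has at least $cK/\log m$ edges in expectation.
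\item[(ii)] For every $N$ there is a network with $N$ neurons and $K=0$ such that any random pruned network that $\epsilon$-simulates it has expected size at least $cN/\lambda^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (ii) also shows that Theorem~\ref{thm:main} needs noise, and must depend polynomially on $1/\lambda$.

\begin{remark}
The count used for part (i) shows why we compress the posterior as a whole. A typical draw from the prior in that example requires $cp/\log p$ edges to approximate, although the prior itself has $K=0$. Hence no method that approximates each draw separately can give Theorem~\ref{thm:threshold}.
\end{remark}

\section{Discussion}

Sparse compression appears to be a special way of obtaining a PAC-Bayes bound. For noisy networks without shared weights it is close to fully general. Whatever a posterior has learned at a cost of $K$ nats can be expressed with $O(K)$ edges, together with a polylogarithmic number per neuron.

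Several problems remain. Our construction uses the Fourier expansion of the square root of the posterior density, and we do not know how to carry it out efficiently. The powers of $\lambda$ in the upper and lower bounds do not match. Outside threshold networks, our pruned neurons need a noise law that depends on their inputs. Most importantly, a convolutional filter is applied many times in one forward pass, whereas Lemma~\ref{lem:moments} controls a single use of each weight. The theorem therefore does not apply to the convolutional networks compressed by \citet{zhou}, and the right statement for shared weights is open.

\begin{thebibliography}{99}\small
\bibitem[Achlioptas and McSherry(2007)]{achlioptas} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 2007.
\bibitem[Ailon and Chazelle(2009)]{ailon} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
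\bibitem[Arora et~al.(2018)]{arora} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem[Barsbey et~al.(2021)]{barsbey} M.~Barsbey, M.~Sefidgaran, M.~A. Erdogdu, G.~Richard, and U.~\c{S}im\c{s}ekli. Heavy tails in SGD and compressibility of overparametrized neural networks. \emph{NeurIPS}, 2021.
\bibitem[Baykal et~al.(2019)]{baykal} C.~Baykal, L.~Liebenwein, I.~Gilitschenski, D.~Feldman, and D.~Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. \emph{ICLR}, 2019.
\bibitem[Buzaglo et~al.(2024)]{buzaglo} G.~Buzaglo, I.~Harel, M.~Shpigel Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. \emph{ICML}, 2024.
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
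\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 1996.
\bibitem[Dziugaite and Roy(2017)]{dziugaite} G.~K. Dziugaite and D.~M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.
\bibitem[El Cheairi et~al.(2025)]{cheairi} H.~El Cheairi, D.~Gamarnik, and R.~Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
\bibitem[Harsha et~al.(2010)]{harsha} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem[Havasi et~al.(2019)]{havasi} M.~Havasi, R.~Peharz, and J.~M. Hern\'andez-Lobato. Minimal random code learning: getting bits back from compressed model parameters. \emph{ICLR}, 2019.
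\bibitem[Hinton and van Camp(1993)]{hinton} G.~E. Hinton and D.~van Camp. Keeping the neural networks simple by minimizing the description length of the weights. \emph{COLT}, 1993.
\bibitem[Langford and Caruana(2002)]{langford} J.~Langford and R.~Caruana. (Not) bounding the true error. \emph{NIPS 14}, 2002.
\bibitem[Lotfi et~al.(2022)]{lotfi} S.~Lotfi, M.~Finzi, S.~Kapoor, A.~Potapczynski, M.~Goldblum, and A.~G. Wilson. PAC-Bayes compression bounds so tight that they can explain generalization. \emph{NeurIPS}, 2022.
\bibitem[Lou et~al.(2024)]{lou} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem[Meyer(1993)]{meyer} P.-A. Meyer. \emph{Quantum Probability for Probabilists}. Lecture Notes in Mathematics 1538, 1993.
\bibitem[Mossel et~al.(2010)]{moo} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. Math.}, 2010.
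\bibitem[Qiu et~al.(2026)]{qiu} S.~Qiu, M.~Finzi, Y.~Zheng, K.~Zhang, and A.~G. Wilson. Requential coding: pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.
\bibitem[Vaintrob and H\"anni(2026)]{vaintrob} D.~Vaintrob and K.~H\"anni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
\bibitem[Valle-P\'erez et~al.(2019)]{valle} G.~Valle-P\'erez, C.~Q. Camargo, and A.~A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.
\bibitem[Wang et~al.(2026)]{wang} H.-Y. Wang, M.~Wang, and L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\bibitem[Zhou et~al.(2019)]{zhou} W.~Zhou, V.~Veitch, M.~Austern, R.~P. Adams, and P.~Orbanz. Non-vacuous generalization bounds at the ImageNet scale: a PAC-Bayesian compression approach. \emph{ICLR}, 2019. arXiv:1804.05862.
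\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first construct the pruned neuron and analyze it in isolation. We then decompose the posterior into pieces of low degree, and finally replace the neurons one at a time.

Let $A$ be a sufficiently large absolute constant. The constants in $C$ and $O(\cdot)$ do not depend on $A$, except in the final size bounds. We use parameters $T\ge2$ and $s_0\ge AT^6/\lambda^6$, to be fixed at the end, and set
\[
\eta=\lambda^2/64,\qquad \alpha=(1-\eta)^{-2},\qquad \kappa=e^{-T^2/4},\qquad Q=\lceil T^2\rceil .
\]
Note that $\alpha^2\le1+5\eta$. The letter $G$ denotes an independent $\Normal(0,\lambda^2/2)$ variable.

\subsection{Two Facts about Characteristic Functions}

\begin{lemma}\label{lem:tv}
Suppose the characteristic functions of $X$ and $X'$ differ by $O(\kappa)$ for $|\theta|\le T/\lambda$. Suppose also that $X$ lies in a fixed interval of length $M\ge T$ with probability $1-O(\kappa)$. Then $\TV(X+G,X'+G)=O(MT\kappa/\lambda)$.
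\end{lemma}

\begin{proof}
The characteristic function of $G$ is $e^{-\lambda^2\theta^2/4}$, and its integral over $|\theta|>T/\lambda$ is $O(\kappa/\lambda)$. By Fourier inversion, the densities $f$ of $X+G$ and $f'$ of $X'+G$ differ everywhere by $O(T\kappa/\lambda)$. The density $f$ has mass $O(\kappa)$ outside an interval of length $M+2T\le3M$. Since $\TV=\int(f-f')_+$, the claim follows.
\end{proof}

Call a function $R$ \emph{admissible} if it is analytic on a neighbourhood of the disc $|\zeta|\le8T/\lambda$, has real Taylor coefficients, and satisfies $R(0)=1$ and $|R-1|\le1/2$ on that disc. Let $Z$ be a complex variable with independent standard normal real and imaginary parts. For $\tau\ge\lambda/2$, let $\tilde Z$ have density proportional to
\[
\re R(Z/\tau)\,\mathbf 1\{|Z|\le T\}
\]
with respect to the law of $Z$, and define $Y(\tau,R)=\tau\re\tilde Z$. The weight lies in $[1/2,3/2]$ when $|Z|\le T$. So $Y$ can be drawn by rejection sampling with an expected $O(1)$ evaluations of $R$.

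\begin{lemma}\label{lem:noise}
For $|\theta|\le T/\lambda$ we have $\E e^{\ii\theta Y(\tau,R)}=e^{-\tau^2\theta^2/2}R(\ii\theta)+O(\kappa)$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, the $l$-th Taylor coefficient of $R$ is at most $2(\lambda/8T)^l$ in absolute value. The Taylor polynomial $R_Q$ of degree $Q$ therefore satisfies $|R-R_Q|\le4^{-Q}\le\kappa$ on $|\zeta|\le2T/\lambda$. This disc contains $\ii\theta$, and it contains $Z/\tau$ when $|Z|\le T$.

We have $\P(|Z|>T)=\kappa^2$, and $\E|Z|^{2l}=2^l\,l!\le(2T)^{2l}$ for $l\le Q$. By Cauchy--Schwarz,
\[
\E\bigl[|R_Q(Z/\tau)|\,\mathbf 1\{|Z|>T\}\bigr]\le\sum_{l\le Q}2\,(4T)^{-l}(2T)^l\kappa\le4\kappa .
\]
By the mean value property, the normalizing constant of $\tilde Z$ is $1-\kappa^2$. By the symmetry $Z\mapsto\bar Z$, we may replace $\re R$ by $R$ when integrating a function of $\re Z$. Hence
\[
\E e^{\ii\theta Y}=\E\bigl[R_Q(Z/\tau)e^{\ii\theta\tau\re Z}\bigr]+O(\kappa).
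\]
Completing the square and using $\E Z^l=0$ for $l\ge1$ gives
\[
\E[Z^le^{\ii t\re Z}]=e^{-t^2/2}\,\E(Z+\ii t)^l=e^{-t^2/2}(\ii t)^l .
\]
The main term is thus $e^{-\tau^2\theta^2/2}R_Q(\ii\theta)$, which proves the lemma.
\end{proof}

\subsection{The Pruned Neuron}

Fix magnitudes $0<a_b\le s_0^{-1/2}$ with $\sum_ba_b^2\le1$, and a budget $s\in[s_0,\infty]$. Put
\[
q_b=\min(1,sa_b^2),\qquad y_b=a_bq_b^{-1/2}=\max(a_b,s^{-1/2})\le s_0^{-1/2}.
\]
The neuron has parameters $r_b\in\{0,\pm q_b^{-1/2}\}$ and $u_b\in\{0,q_b^{-1}\}$. The $r_b$ carry the signs. The $u_b$ serve to estimate a variance, and are always drawn independently of each other and of $r$, with $\P(u_b\ne0)=q_b$. Edge $b$ is \emph{active} if $(r_b,u_b)\neq(0,0)$. For an input $h$ with $|h_b|\le1$, define
\begin{gather*}
F(\zeta)=\prod_b\bigl(1+\alpha r_b\tanh(\zeta a_bh_b)\bigr)\bigl(1+u_b(\cosh(\zeta a_bh_b)-1)\bigr),\\
m=\alpha\sum_br_ba_bh_b,\qquad
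\tau^2=\frac{\lambda^2}2+\sum_b(u_b-\alpha^2r_b^2)a_b^2h_b^2,\\
R(\zeta)=F(\zeta)\exp\bigl(-m\zeta-(\tau^2-\lambda^2/2)\zeta^2/2\bigr).
\end{gather*}
Only active edges enter these expressions. Call $(r,u,h)$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_br_b^2a_b^2\le2,\qquad\sum_bu_ba_b^2\le2,\qquad\tau^2\ge\lambda^2/4 .
\end{equation}

\paragraph{The rule.}
Output $X+G$, where $X=m+Y(\tau,R)$ in the good case and $X=0$ otherwise.

\medskip
We check that $R$ is admissible in the good case. We have $R(\zeta)=\exp\sum_b\ell_b(\zeta h_b)$, with
\begin{align*}
\ell_b(\zeta)={}&\log\bigl(1+\alpha r_b\tanh\zeta a_b\bigr)+\log\bigl(1+u_b(\cosh\zeta a_b-1)\bigr)\\
&-\alpha r_ba_b\zeta-(u_b-\alpha^2r_b^2)a_b^2\zeta^2/2 .
\end{align*}
This is zero for inactive edges. For $|\zeta|\le1/(8y_b)$, the arguments of both logarithms are within $1/2$ of $1$. So $\ell_b$ is analytic and bounded by $C$ on that disc. It vanishes to third order at zero, and the Schwarz lemma gives
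\begin{equation}\label{eq:ell}
|\ell_b(\zeta)|\le C|y_b\zeta|^3\qquad\text{for }|\zeta|\le1/(8y_b).
\end{equation}
By \eqref{eq:good}, the sum of $y_b^2$ over active edges is at most $4$. On $|\zeta|\le8T/\lambda$ we therefore have
\[
\sum_b|\ell_b(\zeta h_b)|\le C(T/\lambda)^3s_0^{-1/2}\le C/\sqrt A ,
\]
and $R$ is admissible once $A$ is large. Lemma~\ref{lem:noise} now shows that, in the good case,
\begin{equation}\label{eq:char}
\E[e^{\ii\theta X}\mid r,u]=e^{-\lambda^2\theta^2/4}F(\ii\theta)+O(\kappa)\qquad\text{for }|\theta|\le T/\lambda .
\end{equation}
Since $\E u_b=1$, we also have
\begin{equation}\label{eq:multi}
\E[F(\ii\theta)\mid r]=\prod_b\bigl(\cos(\theta a_bh_b)+\ii\alpha r_b\sin(\theta a_bh_b)\bigr),
\end{equation}
which is multilinear in $r$.

Suppose $s<\infty$. The first two conditions in \eqref{eq:good} do not involve $h$. If either fails, the neuron retains no edges. Otherwise it retains the active edges, and there are at most $4s$ of them because $y_b^2\ge1/s$. In the good case $|m|\le\alpha\sqrt s\sum_br_b^2a_b^2\le4\sqrt s$ and $|Y|\le\tau T\le2T$. So in all cases $|X|\le5\sqrt s$.

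When $s=\infty$ we have $q_b=u_b=1$ and $r_b=\pm1$. We call this the \emph{dense rule}. It is always in the good case, since $\tau^2\ge\lambda^2/2-5\eta$. The next lemma says that it undoes a small amount of noise in the signs.

\begin{lemma}\label{lem:dense}
Fix signs $\sigma_b$ and an input $h$. Let the $r_b$ be independent signs with $\E r_b=\sigma_b/\alpha$. Then the output of the dense rule is within $O(T^2\kappa/\lambda)$ in total variation of $\Normal(\sum_b\sigma_ba_bh_b,\lambda^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:multi}, $\E F(\ii\theta)=\exp(\ii\theta\sum_b\sigma_ba_bh_b)$. By \eqref{eq:char}, the characteristic function of $X$ is then within $O(\kappa)$ of that of $\Normal(\sum_b\sigma_ba_bh_b,\lambda^2/2)$ for $|\theta|\le T/\lambda$. Apply Lemma~\ref{lem:tv} with this normal variable in the first role and $M=2T$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $s<\infty$, and let $\phi$ be a real multilinear polynomial with $\|\phi\|=1$ and degree at most $\eta s$. For every input $h$, the rule with budget $s$ and $r\sim\phi^2\nu_q$ is within $O(\sqrt s\,T\kappa/\lambda)$ in total variation of the dense rule with $r\sim\phi^2\nu_1$.
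\end{lemma}

\begin{proof}
Let $|\theta|\le T/\lambda$. By \eqref{eq:multi} and Lemma~\ref{lem:moments}(i), $\E F(\ii\theta)$ is the same for the two rules. We will show that, for the rule with budget $s$,
\begin{equation}\label{eq:bad}
\E\bigl[(1+|F(\ii\theta)|)\mathbf 1\{\text{not good}\}\bigr]=O(\kappa).
\end{equation}
By \eqref{eq:char}, the two characteristic functions then differ by $O(\kappa)$, and Lemma~\ref{lem:tv} with $M=10\sqrt s$ completes the proof.

Write the support of $r$ as $\mathcal S\cup B$, as in Lemma~\ref{lem:moments}(ii). We have $|\mathcal S|\le\eta s$. An edge outside $B$ has $q_b<1$, and hence $y_b^2=1/s$. So for any numbers $t_b\in[0,1]$,
\begin{equation}\label{eq:support}
\sum_bt_br_b^2a_b^2\le\eta+\sum_{b\in B}t_by_b^2 .
\end{equation}
The last sum has the same law as $\sum_bt_bu_ba_b^2$. Its mean is $\sum_bt_ba_b^2$, its non-constant terms are at most $1/s$, and its variance is at most $1/s$. By Bernstein's inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2s/3}$.

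Apply this to both $r$ and $u$, with $t_b=1$ and with $t_b=h_b^2$, and put $V=\sum_ba_b^2h_b^2\le1$. Outside an event of probability $8e^{-\eta^2s/3}$, the first two sums in \eqref{eq:good} are at most $1+2\eta$, and
\[
\tau^2\ge\lambda^2/2+(V-\eta)-\alpha^2(V+2\eta)\ge\lambda^2/2-9\eta\ge\lambda^2/4 .
\]
Thus $\P(\text{not good})\le8e^{-\eta^2s/3}$.

Next, $|\theta|y_b\le1/8$. So the factors of $F(\ii\theta)$ that involve $u_b$ lie in $[0,1]$, and $\alpha^2\tan^2(\theta a_bh_b)\le2\theta^2a_b^2$. Using \eqref{eq:support},
\[
\E|F(\ii\theta)|^2\le\E\exp\Bigl(2\theta^2\sum_br_b^2a_b^2\Bigr)
\le e^{2\eta\theta^2}\prod_b\bigl(1+4q_b\theta^2y_b^2\bigr)\le e^{6\theta^2}.
\]
By Cauchy--Schwarz, the left side of \eqref{eq:bad} is at most $C\exp(3T^2/\lambda^2-\eta^2s/6)$. This is $O(\kappa)$, because $\eta^2s\ge AT^6/(4096\lambda^2)$.
\end{proof}

\subsection{From KL Divergence to Low Degree}

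\begin{lemma}\label{lem:degree}
Let $\sigma$ be a random sign vector whose law has KL divergence $K_0$ from $\nu_1$, and partition its coordinates into blocks $I_1,\dots,I_N$. Obtain $r$ by multiplying each coordinate of $\sigma$ by an independent sign of mean $1/\alpha$. There are jointly distributed random integers $k_1,\dots,k_N\ge0$ and a random real multilinear $\phi$ with $\|\phi\|=1$ such that:
\begin{enumerate}
\item[(i)] $\E\sum_jk_j\le K_0/4$.
\item[(ii)] For each $j$, $\phi$ has degree at most $2(k_j+T^2)/\eta$ in the variables of $I_j$.
\item[(iii)] The law of $r$ is within $\sqrt{2N}\,\kappa^2$ in total variation of the mixture $\E[\phi^2\nu_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the density of $\sigma$ with respect to $\nu_1$. Let $P_t$ be the operator that resamples each coordinate with probability $1-e^{-t}$. It multiplies the Fourier coefficient at $S$ by $e^{-t|S|}$. Write $f_t=P_tf$, and choose $t_0\ge\eta$ with $e^{-t_0}=1-\eta$. The density of $r$ is $P_{t_0}f_{t_0}$. The first round of resampling will bound the average degree, and the second will locate it among the blocks.

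\emph{First round.} Let $g^b$ denote $g$ with coordinate $b$ flipped, and define
\[
\mathcal E(g,g')=\frac14\sum_b\int(g-g^b)(g'-g'^b)\,d\nu_1=\sum_S|S|\,\hat g(S)\,\hat g'(S).
\]
Since $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$, we have for $t>0$
\[
-\frac{d}{dt}\int f_t\log f_t\,d\nu_1=\mathcal E(f_t,\log f_t)\ge4\,\mathcal E(\sqrt{f_t},\sqrt{f_t}).
\]
The right side is nonincreasing in $t$. Indeed, $(\sqrt x-\sqrt y)^2$ is jointly convex, and $P_t$ is an average of sign changes, each of which preserves $\mathcal E$. Integrating over $[0,t_0]$ shows that $\psi=\sqrt{f_{t_0}}$, which has $\|\psi\|=1$, satisfies
\[
\sum_S|S|\,\hat\psi(S)^2\le K_0/(4\eta).
\]

\emph{Second round.} Let $J$ contain each coordinate independently with probability $\eta$. Write $\psi(r)=\sum_{S\subseteq J}\psi_{J,S}(r)\prod_{b\in S}r_b$, where $\psi_{J,S}$ depends only on coordinates outside $J$. Averaging $\psi^2$ over the coordinates in $J$ gives $\sum_{S\subseteq J}\psi_{J,S}^2$. The density of $r$ is therefore $\E_J\sum_{S\subseteq J}\psi_{J,S}^2$.

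Draw a set $\mathcal S$ with probabilities $\hat\psi(\cdot)^2$, independently of $J$, and put
\[
S=\mathcal S\cap J,\qquad \phi_0=\psi_{J,S}/\|\psi_{J,S}\|,\qquad k_j=|S\cap I_j| .
\]
Given $J$, the set $S$ has probability $\|\psi_{J,S}\|^2$, so the density of $r$ is exactly $\E\phi_0^2$. Given $(J,S)$, the set $\mathcal S\setminus J$ has probabilities $\hat\phi_0(\cdot)^2$. Also $\E\sum_jk_j=\eta\,\E|\mathcal S|\le K_0/4$, which is (i).

\emph{Truncation.} Given $\mathcal S$, the count $k_j$ is binomial with parameters $n_j=|\mathcal S\cap I_j|$ and $\eta$. Since $1-1/e>1/2$, Markov's inequality gives
\[
\P\bigl(n_j>2(k_j+T^2)/\eta\mid\mathcal S\bigr)\le e^{\eta n_j/2-T^2}\,\E[e^{-k_j}\mid\mathcal S]\le e^{-T^2}.
\]
Let $\omega$ be the sum of the squared coefficients of the monomials of $\phi_0$ that violate (ii). It follows that $\E\omega\le Ne^{-T^2}$. Delete these monomials and renormalize to obtain $\phi$, taking $\phi=1$ if $\omega=1$. Then $\|\phi-\phi_0\|^2=2-2\sqrt{1-\omega}\le2\omega$. By Cauchy--Schwarz, $\TV(\phi^2\nu_1,\phi_0^2\nu_1)\le\|\phi-\phi_0\|$. Averaging gives (iii).
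\end{proof}

\subsection{Replacing the Neurons}
\label{app:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We transform the network in four steps. None of them depends on the input, and the error bounds hold for each fixed input $x$.

\emph{Step 1: condition on the magnitudes.} Call an edge of neuron $j$ \emph{heavy} if its weight exceeds $\|w_j\|/\sqrt{s_0}$ in absolute value, and \emph{light} if it is neither heavy nor zero. A neuron has at most $s_0$ heavy edges. Draw all the magnitudes and the heavy signs from $\rho$, and condition on them. Under $\pi$, the light signs $\sigma$ are conditionally uniform. By the chain rule, their conditional divergence $K_0$ under $\rho$ satisfies $\E K_0\le K$.

Retain the heavy edges with their weights. For a light edge $b$ of neuron $j$, put $a_b=|w_{j,b}|/\|w_j\|$. Then
\[
z_j=\sum_{b\text{ heavy}}w_{j,b}h_{j,b}+\|w_j\|\Bigl(\sum_{b\text{ light}}\sigma_ba_bh_{j,b}+\lambda\xi_j\Bigr).
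\]
It remains to replace the expression in parentheses. Let $I_j$ be the set of light edges of neuron $j$.

\emph{Step 2: pass to the dense rule.} Obtain $r$ from $\sigma$ as in Lemma~\ref{lem:degree}, and use the dense rule in every neuron. Given $\sigma$, the blocks of $r$ are independent, so block $j$ is independent of $h_j$. We may therefore apply Lemma~\ref{lem:dense} and couple the two networks neuron by neuron. The law of $z$ changes by $O(NT^2\kappa/\lambda)$.

\emph{Step 3: pass to low degree.} Replace the law of $r$ by the mixture of Lemma~\ref{lem:degree}, at a cost of $\sqrt{2N}\kappa^2$. Draw $(k,\phi)$, condition on it, and set
\[
s_j=s_0+2(k_j+T^2)/\eta^2 .
\]
The degree of $\phi$ in block $j$ is at most $\eta s_j$.

\emph{Step 4: prune.} For $0\le j\le N$, let network $j$ use budgets $s_1,\dots,s_j$ in its first $j$ neurons and the dense rule in the others. Its parameter vector $r$ has law $\phi^2\nu_q$, where $q$ collects the corresponding rates. Network $0$ is the result of Step 3, and network $N$ is our pruned network.

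Compare networks $j-1$ and $j$. Let $r_{-j}$ denote the coordinates outside $I_j$. The monomials in block $j$ are orthonormal for every choice of rates. So in both networks, $r_{-j}$ has density $\|\phi(\cdot,r_{-j})\|^2$ with respect to the same product measure. Condition on $r_{-j}$ and on the independent randomness of the other neurons. This fixes $z_1,\dots,z_{j-1}$ and $h_j$.

Let $\phi_j$ be $\phi(\cdot,r_{-j})$ scaled to norm one. Its degree is at most $\eta s_j$. The conditional law of block $j$ is $\phi_j^2\nu_1$ in network $j-1$ and $\phi_j^2\nu_q$ in network $j$. By Lemma~\ref{lem:sparse}, the two conditional laws of $z_j$ differ by $O(\sqrt{s_j}\,T\kappa/\lambda)$. Later neurons are the same functions of $z_j$ in both networks, so this bound also holds for the laws of $z$.

\emph{Size and error.} For large $A$ we have $2T^2/\eta^2\le s_0$. The number of edges retained by neuron $j$ is therefore at most
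\begin{equation}\label{eq:fanin}
s_0+4s_j\le9s_0+8k_j/\eta^2,\qquad\text{where }\E\sum_jk_j\le K/4 .
\end{equation}
The expected size is $O(Ns_0+K/\lambda^4)$. Averaging over the variables on which we conditioned, the total error is at most
\begin{equation}\label{eq:error}
C\,\frac{T\kappa}{\lambda}\,\E\sum_js_j\le C\,\frac{Ts_0}{\lambda}(N+K)\,e^{-T^2/4}.
\end{equation}
Take $s_0=AT^6/\lambda^6$ and $T^2=C_1\Lambda$, with $C_1$ large in terms of $A$. Then \eqref{eq:error} is at most $\epsilon$, and the size is as claimed. The counts of parameters and operations follow from the definition of the rule.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

When the inputs are signs, the noise rule depends on them only through a phase in its characteristic function. We reproduce that phase by adding rare random jumps to the weights.

\begin{proof}
Run the construction of Appendix~\ref{app:main} with $s_0=AT^{18}/\lambda^6$ and $T^2=C_1\Lambda$. Fix one pruned neuron, with budget $s$ and parameters $(r,u)$. Since $h_b^2=1$, neither $\tau$ nor goodness depends on $h$. If the parameters are not good, then $X=0$ and there is nothing to replace. Suppose they are good. All sums over $b$ below are over active edges.

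\emph{The phase.} Split $\ell_b$ into its even and odd parts, so that $\ell_b(\zeta h_b)=\ell_b^+(\zeta)+h_b\ell_b^-(\zeta)$. Write $\ell_b^-(\ii\theta)=\ii\chi_b(\theta)$. Then $\chi_b$ is a real odd power series with no linear term. By \eqref{eq:ell} and Cauchy's estimate, its $l$-th coefficient is at most $C(8y_b)^l$ in absolute value. Put $\Delta=\lambda/(8TQ)$. Our choice of $s_0$ gives
\begin{equation}\label{eq:rate}
\sum_b(y_b/\Delta)^3\le4s_0^{-1/2}\Delta^{-3}\le C/\sqrt A .
\end{equation}
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $t\mapsto\chi_b(\arcsin(t)/\Delta)$ is an odd power series whose coefficients have absolute sum at most
\[
C\sum_{l\ge3}(4\pi y_b/\Delta)^l\le C(y_b/\Delta)^3 .
\]
Truncate it at degree $Q$ and substitute $t=\sin\Delta\theta$. For $|\theta|\le T/\lambda$ we have $|t|\le|\Delta\theta|\le1/8$. For odd $l$, the function $\sin^lx$ is a combination of $\sin x,\dots,\sin lx$ whose coefficients have absolute sum one. We obtain real numbers $c_{bl}$ such that, for $|\theta|\le T/\lambda$,
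\begin{equation}\label{eq:phase}
\sum_{l=1}^Q|c_{bl}|\le C(y_b/\Delta)^3,\qquad
\Bigl|\chi_b(\theta)-\sum_{l=1}^Qc_{bl}\sin(l\Delta\theta)\Bigr|\le C(y_b/\Delta)^3\,8^{-Q}.
\end{equation}

\emph{Weights and bias.} Let $\Pi_{bl}$ be independent Poisson variables with means $|c_{bl}|$, and define
\begin{align*}
W_b&=\alpha r_ba_b+\Delta\sum_{l=1}^Ql\,\sign(c_{bl})\,\Pi_{bl},\\
R_0(\zeta)&=\exp\Bigl(\sum_b\ell_b^+(\zeta)-\sum_{b,l}|c_{bl}|\bigl(\cosh(l\Delta\zeta)-1\bigr)\Bigr).
\end{align*}
On $|\zeta|\le8T/\lambda$ we have $|l\Delta\zeta|\le1$. By \eqref{eq:ell}, \eqref{eq:rate} and \eqref{eq:phase}, the exponent of $R_0$ is $O(A^{-1/2})$ there, so $R_0$ is admissible. Let $Y_0=Y(\tau,R_0)$ be independent of the $W_b$, and put $X'=\sum_bW_bh_b+Y_0$. The laws of $W_b$ and $Y_0$ do not depend on $h$.

The characteristic function of $\sum_bW_bh_b$ is
\[
\exp\Bigl(\ii\theta m+\sum_{b,l}|c_{bl}|\bigl(\cos(l\Delta\theta)-1\bigr)+\ii\sum_{b,l}h_bc_{bl}\sin(l\Delta\theta)\Bigr).
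\]
By Lemma~\ref{lem:noise}, that of $Y_0$ is $e^{-\tau^2\theta^2/2}R_0(\ii\theta)+O(\kappa)$. In the product the cosine terms cancel. By \eqref{eq:rate} and \eqref{eq:phase}, for $|\theta|\le T/\lambda$,
\[
\E e^{\ii\theta X'}=e^{\ii\theta m-\tau^2\theta^2/2}R(\ii\theta)+O(\kappa)=\E e^{\ii\theta X}+O(\kappa).
\]
Lemma~\ref{lem:tv} gives $\TV(X+G,X'+G)=O(\sqrt s\,T\kappa/\lambda)$ for every $h$. Make this replacement independently in all neurons. The total error still has the form \eqref{eq:error}, and is at most $\epsilon/2$ for large $C_1$.

Each neuron is evaluated once per input. We may therefore draw its $W_b$, $Y_0$ and $G$ in advance without changing the law on any fixed input. After dividing by $\|w_j\|$, neuron $j$ becomes a deterministic threshold gate. Its weights are the $W_b$ and the normalized heavy weights, and its bias is $Y_0+G$, with $Y_0=0$ if its parameters are not good. A neuron with $w_j=0$ is constant. The size bound follows from \eqref{eq:fanin}.

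\emph{Quantization.} Round each weight to the nearest multiple of $g=\lambda\epsilon/p$. This shifts the weighted sum of neuron $j$ by at most $d_jg/2$. Because the bias contains the independent term $G$, the law of the outputs changes by at most $\sum_jd_jg/(2\lambda\sqrt\pi)\le\epsilon/2$. The weighted sums are now multiples of $g$. Without changing any gate, we can replace each bias by a multiple of $g$ whose absolute value is at most $g$ plus the sum of the gate's absolute weights. Dividing by $g$ makes all parameters integers.

For each neuron, write the number of retained edges in unary, their indices with $\lceil\log_2p\rceil$ bits each, and the integer parameters in a prefix code of logarithmic length. Given the pruned network of Appendix~\ref{app:main}, each weight has expected absolute value at most $3$ before rounding. By Jensen's inequality, each integer takes an expected $O(\log(2p/\lambda\epsilon))$ bits. This gives the bound $\mathcal B$.
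\end{proof}

\section{Proofs of Corollary~\ref{cor:depth} and Theorem~\ref{thm:relu}}
\label{app:variants}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
After pruning, delete every neuron that has no path of retained edges to an output. The outputs do not change. By \eqref{eq:fanin}, neuron $j$ retains at most $\Gamma(1+k_j)$ edges, where $\Gamma=9s_0\le C\Lambda^9/\lambda^6$.

Consider the neurons at distance $l<D$ from the outputs. Let $M_l$ be their number, $E_l$ the number of edges they retain, and $k^{(l)}$ the sum of their counts $k_j$. Then $M_0=o$, $M_{l+1}\le E_l$ and $E_l\le\Gamma(M_l+k^{(l)})$. By induction, $E_l\le\Gamma^{l+1}(o+k^{(0)}+\dots+k^{(l)})$. The size is thus at most $o+4\Gamma^D(o+\sum_jk_j)$. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
For each dimension $d$, let $U_d$ be a diagonal matrix of independent uniform signs followed by the orthonormal discrete cosine transform. The entries of that transform are at most $\sqrt{2/d}$ in absolute value, and it is computed in $O(d\log d)$ operations. Define
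\[
h_j=\sqrt{d_j/\mu}\;U_{d_j}v_j/\|v_j\|,\qquad w_j'=U_{d_j}w_j,
\]
with $h_j=0$ if $v_j=0$. Then \eqref{eq:relu} reads
\[
z_j=\sqrt{\mu/d_j}\,\|v_j\|\,z_j',\qquad z_j'=\langle w_j',h_j\rangle+\frac{\lambda}{\sqrt\mu}\|w_j'\|\,\xi_j .
\]
In the original network, the vectors $v_j$ are independent of the rotations. By Hoeffding's inequality, some coordinate of some $h_j$ leaves $[-1,1]$ with probability at most $2pe^{-\mu/4}=\epsilon/2$. Clipping all coordinates to $[-1,1]$ therefore changes the law of $z$ by at most $\epsilon/2$.

Now fix the rotations. By recursion, $z_j$ is a fixed function of $x$ and $z_1',\dots,z_j'$. So the clipped network for $z'$ has the form \eqref{eq:model}, with noise level $\lambda/\sqrt\mu$. The prior is sign-symmetric and is unchanged by $w\mapsto w'$, so the law of $w'$ has divergence $K$ from it. Apply Theorem~\ref{thm:main} with error $\epsilon/2$, and average over the rotations.
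\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
(i) Let $x_1,\dots,x_n\in\{\pm1\}^m$ be rows of a Hadamard matrix. For a table $V\in\{\pm1\}^{n\times m}$, let $\rho_V$ draw the weight vectors independently as
\[
w_j\sim\Normal\Bigl(\frac5{\sqrt m}\sum_{t\le n}V_{tj}x_t,\ I\Bigr).
\]
Its divergence from the prior is $25nm/2$. On input $x_t$, the value $z_j$ has mean $5\sqrt m\,V_{tj}$ and variance $m+\lambda^2(m+25n)\le2.04m$. By Chebyshev's inequality, $\sign z_j\ne V_{tj}$ with probability at most $0.082$.

Suppose that every $\rho_V$ is reproduced within $\epsilon$ by a random circuit with at most $E$ edges in expectation. The expected fraction of entries of $V$ that this circuit gets wrong is at most $0.082+\epsilon\le1/8$. By Markov's inequality, some circuit with at most $4E$ edges gets at most a quarter of the entries wrong.

We count the tables such circuits can produce. After unused gates are deleted, there are at most $4E+m$ gates. The wiring and the outputs can be chosen in $\exp(O((E+m)\log(E+m)))$ ways. Given the earlier gates, a gate with $f$ inputs produces at most $(n+1)^{f+1}$ patterns on $x_1,\dots,x_n$, by Sauer's lemma. So there are $\exp(O((E+m)\log(E+m)))$ tables in all.

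By Hoeffding's inequality, each table is within distance $nm/4$ of at most an $e^{-nm/8}$ fraction of all $V$. Therefore $(E+m)\log(E+m)\ge cnm$, and so $E+m\ge cnm/\log m$. For $n\ge C\log m$ with $C$ large, this gives $E\ge cK/\log m$.

(ii) Let $d=\lfloor1/(16\lambda^2)\rfloor\ge1$. Let each of the $N$ neurons read the input $x\in[-1,1]^d$, and let $\rho=\pi$ be uniform on weights in $\{\pm1\}$. The noise has standard deviation $\lambda\sqrt d\le1/4$. The event $|z_j|>1/2$ thus has probability at most $0.05$ at $x=0$, and at least $0.95$ at the $b$-th coordinate vector.

A pruned neuron that does not retain edge $b$ has the same law at these two inputs. Each edge must therefore be retained with probability at least $0.9-2\epsilon\ge0.8$. The expected size is at least $0.8Nd\ge cN/\lambda^2$.
\end{proof}

\end{document}
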